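# A sharp threshold for approximating maximum-entropy remote sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

In maximum-entropy remote sampling, one chooses $s$ of $n$ observable Gaussian variables so as to maximize their mutual information with a set of unobservable targets. Let $\rho$ be the spectral radius of the matrix of absolute partial correlations among the observable variables. We show that $\rho=1$ is the threshold for constant-factor approximation. If $\rho\le 1$, then for any number of targets and any condition number, one can find in polynomial time (i) $s$ variables that carry at least a third of the optimal information, and (ii) at most $33(s+2)$ variables that carry at least as much information as the best $s$. For each fixed $\varepsilon>0$, on instances with $\rho\le1+\varepsilon$, it is NP-hard to obtain any constant fraction of the optimum with any constant multiple of $s$ variables. With worse constants, the algorithms also allow a bounded number of hidden common factors, or a sample covariance matrix based on enough observations.

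## 1. Introduction

Let $N$ and $T$ be disjoint sets of $n$ *stations* and $t$ *targets*. Let $Y_j$, $j\in N\cup T$, be jointly Gaussian with positive-definite covariance matrix $C$. For disjoint index sets $S$ and $D$, the covariance matrix of $Y_D$ given $Y_S$ is
$$C_S[D,D]:=C[D,D]-C[D,S]\,C[S,S]^{-1}C[S,D].$$
We call $\Sigma:=C_T[N,N]$ the *noise* and $A:=C[N,T]\,C[T,T]^{-1/2}$ the *signal*, so that $C[N,N]=\Sigma+AA^{\mathsf T}$. Every pair $(\Sigma,A)$ with $\Sigma\succ0$ arises in this way. For $S\subset N$, twice the mutual information between $Y_S$ and $Y_T$ is
$$f(S):=\operatorname{ldet}C[S,S]-\operatorname{ldet}\Sigma[S,S]=\operatorname{ldet}\big(I+A_S^{\mathsf T}\Sigma[S,S]^{-1}A_S\big),\tag{1}$$
where $A_S$ consists of the rows of $A$ indexed by $S$. The function $f$ is nondecreasing, and $f(\emptyset)=0$. The Maximum-Entropy Remote-Sampling Problem is
$$\text{MERSP}:\qquad z(s):=\max\{f(S):S\subset N,\ |S|\le s\}.$$

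Anstreicher, Fampa, Lee and Williams [1] proved that the MERSP is NP-hard, and gave spectral and nonlinear-programming bounds for branch-and-bound. Ponte, Fampa and Lee [19] recently strengthened the latter bound. An obstacle noted in [1] is that $f$ is neither submodular nor supermodular.

For example, take one target $Y_0$, and let $Y_1=Y_0+h\zeta+\epsilon_1$ and $Y_2=-Y_0+h\zeta+\epsilon_2$, where $Y_0,\zeta,\epsilon_1,\epsilon_2$ are independent standard Gaussians. As $h\to\infty$, each station alone becomes worthless, while $f(\{1,2\})=\ln3$. If two weak stations with independent noise are also on offer, the greedy algorithm takes those, and its ratio tends to zero.

Earlier guarantees exclude this behavior. If $\Sigma$ is diagonal, then $f$ is submodular [15]. The greedy algorithm then has ratio $1-1/e$ [18], and it reaches a prescribed value with a logarithmic factor more stations than necessary [22]. Related results hold when the stations and targets together form a Gaussian free field or another attractive model [12,16]. For general correlations, the greedy guarantees of [8,11] depend on spectral quantities. For least squares, a constant multiple of $s$ variables suffices to match the best $s$, but the multiple grows with a restricted condition number [3,21].

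We use a different parameter. Let $Q:=\Sigma^{-1}=C^{-1}[N,N]$. Let $R$ have zero diagonal and off-diagonal entries $|q_{ij}|/\sqrt{q_{ii}q_{jj}}$, which are the absolute partial correlations among the stations. Define
$$\rho=\rho(\Sigma):=\lambda_1(R).$$
Models with $\rho<1$ are called *walk-summable* [17]. They include Markov models on forests, conditional autoregressions with nonnegative weights, and models with a strictly diagonally dominant precision matrix, on any graph. They also include the example above, and their condition numbers are unbounded. Note that $\rho$ does not involve the signal.

For rational $C$, we prove the following.

1. If $\rho\le1$, adding stations two at a time gives at most $s$ stations with $f(S)\ge z(s)/3$. The ratio is $1-e^{-1/2}>0.39$ for even $s$, and it is certified by a computed upper bound.
2. If $\rho\le1$, polynomially many exchanges of two stations give at most $33(s+2)$ stations with $f(S)\ge z(s)$.
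3. For fixed $\varepsilon>0$, on instances with $\rho\le1+\varepsilon$ and $t=1$, no polynomial-time algorithm obtains a constant fraction of $z(s)$ with $O(s)$ stations, unless P $=$ NP.

The second statement is our main result. It gives a constant-factor approximation to the smallest network that attains a prescribed conditional entropy. To our knowledge, for unrestricted $t$ this is new even when $\Sigma$ is diagonal.

In Section 2, we prove the third statement. We also show, under the Small-Set Expansion Hypothesis, that the constants in the first two cannot be improved beyond $1/2$ and $2$. We do not determine the best constants, and we do not treat the linear side constraints of [1]. In Section 3, we isolate the property of the noise that the algorithms need. Sections 4 and 5 prove the first two statements. In Section 6, we consider sample covariance matrices and sparse regression.

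**Notation.** We write $\operatorname{ldet}$ for $\ln\det$, and $\lambda_l(B)$ for the $l$th greatest eigenvalue of $B$. The diagonal part of $B$ is $\operatorname{Diag}(B)$, and $\preceq$ is the semidefinite order. The Schur complement $\Sigma_S[D,D]$ is defined in the same way as $C_S[D,D]$. The vector of ones is $\mathbf 1$. A vector is *$k$-sparse* if it has at most $k$ nonzero components. We write $S-i$ for $S\setminus\{i\}$.

## 2. Complexity

We first show that approximation fails as soon as $\rho$ may exceed one. We use the following result of [4] (see also [2]). For each fixed $L$, given subsets $F_j$ of a finite ground set and an integer $s$, it is NP-hard to distinguish the case in which $s$ of the sets partition the ground set from the case in which no $Ls$ of them cover it. The passage from set cover to sparse linear systems follows [2,10]. Our addition is the control of $\rho$.

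**Theorem 2.1.** *Fix $\varepsilon>0$ and an integer $L\ge1$. On instances with $t=1$ and $\rho\le1+\varepsilon$, it is NP-hard to distinguish $z(s)\ge L$ from $z(Ls)\le1/L$.*

**Proof.** Let the ground set have $p\ge2$ elements, and put $h:=2^L$. Let the target $Y_0$ and the variables $\zeta_u,\epsilon_j,\epsilon_j'$ be independent standard Gaussians, and let $\bar\zeta$ be the average of the $\zeta_u$. For each element $u$ and each set $F_j$, put
$$\xi_u:=\frac{Y_0}{p}+h(\zeta_u-\bar\zeta),\qquad Y_j:=\sum_{u\in F_j}\xi_u+\frac{\epsilon_j}{sh},\qquad Y_{j'}:=Y_j+\delta\epsilon_j'.$$
The stations are the $j$ and their twins $j'$.

If $s$ of the sets form a partition, the sum of their stations is $Y_0$ plus an independent error of variance at most $h^{-2}$. Hence $z(s)\ge\ln(1+h^2)\ge L$.

In the other case, any $Ls$ stations miss some element $u_0$. They are then functions of $(\xi_u)_{u\ne u_0}$ and of independent errors. This vector has signal $\mathbf 1/p$ and noise $h^2(I-\mathbf 1\mathbf 1^{\mathsf T}/p)$, of order $p-1$. The latter matrix has eigenvector $\mathbf 1$ with eigenvalue $h^2/p$. By (1) and the data-processing inequality, $z(Ls)\le\ln(1+h^{-2})\le1/L$.

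Finally, let $Q_0$ be the inverse of the noise matrix of the stations $j$ alone. With the twins, the inverse is
$$\begin{pmatrix}Q_0+\delta^{-2}I&-\delta^{-2}I\\-\delta^{-2}I&\delta^{-2}I\end{pmatrix}.$$
Each row sum of $R$ is therefore at most $1+\delta^2\max_j\sum_l|(Q_0)_{jl}|$. A rational $\delta$ of polynomial length gives $\rho\le1+\varepsilon$. ∎

Let $P$ be the adjacency matrix of a regular graph, scaled to have unit row sums, and put $\nu(S):=\mathbf 1^{\mathsf T}P[S,S]\mathbf 1$. The Small-Set Expansion Hypothesis [20] implies that for each $\eta>0$, given the graph and $s\ge2$, it is NP-hard to distinguish these two cases:

- some $s$-set has $\nu(S)\ge(1-\eta)s$;
- every $s$-set has $\nu(S)\le\eta s$.

It was applied to sparse eigenvalues in [7], and our use of it is similar.

**Theorem 2.2.** *Assume this hypothesis, and fix $0<\alpha\le1$ and $0<\beta<2\alpha$. On instances with $t=1$ and $\rho<1$, no polynomial-time algorithm always finds $S$ with $|S|\le\beta s$ and $f(S)\ge\alpha z(s)$, unless P $=$ NP.*

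**Proof.** For a small rational $\theta>0$, take $\eta:=\theta^2$ and $\delta:=\theta/(2n)$. Let $Q:=I+(1-\theta)P$ and $A:=\delta\mathbf 1$. Then $Q\succeq\theta I$, and $Q$ is strictly diagonally dominant, so $\rho<1$. With $\bar S:=N\setminus S$, we have $f(S)=\ln(1+\delta^2J(S))$, where
$$J(S)=|S|+(1-\theta)\nu(S)-\mathbf 1^{\mathsf T}Q[S,\bar S]\,Q[\bar S,\bar S]^{-1}Q[\bar S,S]\mathbf 1.$$
Since $J(S)\le2n$, we have $(1-\theta)J(S)\le f(S)/\delta^2\le J(S)$.

For the set in the first case, the components of $P[\bar S,S]\mathbf 1$ lie in $[0,1]$ and sum to at most $\theta^2s$. The subtracted term is then at most $\theta s$, so $J(S)\ge(2-3\theta)s$.

In the second case, $\nu(S)\le6\theta^2s$ whenever $|S|\le2s$. This is clear for $|S|\le s$. For larger $S$, a random $s$-subset contains any given pair with probability at least $1/6$.

The algorithm's output thus has $J\ge\alpha(1-\theta)(2-3\theta)s$ in the first case, and $J\le(\beta+6\theta^2)s$ in the second. For small $\theta$, this separates the cases. ∎

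## 3. The width of the noise

A matrix has *factor width at most $k$* if it is a sum of matrices $ww^{\mathsf T}$ with $k$-sparse $w$ [5]. Principal submatrices inherit this property. For $\kappa\ge1$, we say that $\Sigma$ has *type $(k,\kappa)$* if, for every nonempty $U\subset N$, there is a matrix $W$ of factor width at most $k$ with
$$W\preceq\Sigma[U,U]^{-1}\preceq\kappa W.\tag{2}$$
A matrix with condition number $\kappa$ has type $(1,\kappa)$. The next lemma combines known facts from [5,6]; we include the short proof.

**Lemma 3.1.** *The matrix $\Sigma$ has type $(2,1)$ if and only if $\rho\le1$.*

**Proof.** Suppose that $\rho\le1$. Applying the Perron–Frobenius theorem to each irreducible block of $R$ gives $y>0$ with $Ry\le y$. Hence a positive diagonal scaling makes $Q$ diagonally dominant, and such a scaling does not affect the type.

Eliminating an index $p$ gives the entries $q'_{ij}=q_{ij}-q_{ip}q_{pj}/q_{pp}$, and
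$$q'_{ii}-\sum_{j\ne i,p}|q'_{ij}|\ \ge\ q_{ii}-\sum_{j\ne i,p}|q_{ij}|-\frac{|q_{ip}|}{q_{pp}}\sum_{j\ne p}|q_{pj}|\ \ge\ 0 .$$
So each $\Sigma[U,U]^{-1}$, being a Schur complement of $Q$, is diagonally dominant. Such a matrix is the sum of a nonnegative diagonal matrix and one term $ww^{\mathsf T}$, with $w$ 2-sparse, for each off-diagonal pair.

Conversely, let $Q=\sum ww^{\mathsf T}$ with each $w$ 2-sparse. Whenever $w$ has two nonzero components, give them opposite signs. The new sum $\tilde Q\succeq0$ has $\tilde q_{ii}=q_{ii}$ and $\tilde q_{ij}\le-|q_{ij}|$. Let $y\ge0$ be a unit eigenvector of $R$ for $\rho$, and put $x:=\operatorname{Diag}(Q)^{-1/2}y$. Then $0\le x^{\mathsf T}\tilde Qx\le1-\rho$. ∎

Hidden common factors increase $k$ by an amount that does not depend on their strength.

**Lemma 3.2.** *If $\Sigma$ has type $(k,\kappa)$ and $F$ has $r$ columns, then $\Sigma+FF^{\mathsf T}$ has type $(k(r+1),\kappa)$.*

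**Proof.** Fix $U$, and write the matrix in (2) as $W=BB^{\mathsf T}$, where $B$ has $k$-sparse columns. Then $W':=(W^{-1}+F_UF_U^{\mathsf T})^{-1}$ satisfies (2) for the new noise. Moreover,
$$x^{\mathsf T}W'x=\min_{\beta\in\mathbb R^r}\|y-X\beta\|^2,\qquad\text{where } y:=\begin{pmatrix}B^{\mathsf T}x\\0\end{pmatrix},\quad X:=\begin{pmatrix}B^{\mathsf T}F_U\\I\end{pmatrix}.$$
The minimum equals $\det\big((X\ y)^{\mathsf T}(X\ y)\big)/\det(X^{\mathsf T}X)$. By the Cauchy–Binet formula, this is a sum of squares of linear forms, each in at most $r+1$ components of $y$. Each form involves at most $k(r+1)$ components of $x$. ∎

**Lemma 3.3.** *If $\Sigma$ has type $(k,\kappa)$, then $\Sigma[U,U]^{-1}\preceq k\kappa\operatorname{Diag}(\Sigma[U,U]^{-1})$ for every $U$.*

**Proof.** For $k$-sparse $w$, the Cauchy–Schwarz inequality gives $ww^{\mathsf T}\preceq k\operatorname{Diag}(ww^{\mathsf T})$. Hence $W\preceq k\operatorname{Diag}(W)$. Now use both sides of (2). ∎

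## 4. A spectral bound from small subsets

In this section, we develop a substitute for submodularity. For disjoint $S,K\subset N$, with $K\neq\emptyset$, define
$$\gamma(S,K):=\ln\lambda_1\big(\Sigma_S[K,K]^{-1}C_S[K,K]\big).$$
Schur complementation preserves the semidefinite order, so all eigenvalues of this matrix are at least one. The logarithm of their product is $f(S\cup K)-f(S)$. Therefore
$$0\le\gamma(S,K)\le f(S\cup K)-f(S).\tag{3}$$

**Theorem 4.1.** *If $\Sigma$ has type $(k,\kappa)$, then for every signal and all disjoint $S,D\subset N$ with $D\neq\emptyset$,*
$$f(S\cup D)-f(S)\le\kappa|D|\max\{\gamma(S,K):K\subset D,\ 1\le|K|\le k\}.\tag{4}$$

**Proof.** Let $\gamma$ be the maximum in (4). Put $\Sigma':=\Sigma_S[D,D]$ and $\Delta:=C_S[D,D]-\Sigma'\succeq0$. For every $k$-sparse $w\in\mathbb R^D$,
$$w^{\mathsf T}\Delta w\le(e^\gamma-1)\,w^{\mathsf T}\Sigma'w.$$
The matrix $\Sigma'^{-1}$ is a principal submatrix of $\Sigma[S\cup D,S\cup D]^{-1}$. By (2), there is a matrix $W$ of factor width at most $k$ with $W\preceq\Sigma'^{-1}\preceq\kappa W$. Summing over the terms of $W$ gives
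$$\operatorname{tr}(\Sigma'^{-1}\Delta)\le\kappa\operatorname{tr}(W\Delta)\le\kappa(e^\gamma-1)\operatorname{tr}(W\Sigma')\le\kappa(e^\gamma-1)|D|.$$
By the arithmetic–geometric mean inequality and Bernoulli's inequality,
$$f(S\cup D)-f(S)=\operatorname{ldet}(I+\Sigma'^{-1}\Delta)\le|D|\ln\big(1+\kappa(e^\gamma-1)\big)\le\kappa|D|\gamma.\qquad∎$$

For a grounded Laplacian, the trace computation is Foster's theorem on effective resistances. The idea of testing sparse combinations of variables against a larger dictionary appears in [14].

For $\kappa=1$ the hypothesis is also necessary. In particular, the bound with $k=2$ and $\kappa=1$ holds for all signals exactly when $\rho\le1$.

**Theorem 4.2.** *If (4) holds with $\kappa=1$ for all $t$, $A$, $S$ and $D$, then $\Sigma$ has type $(k,1)$.*

**Proof.** Matrices of factor width at most $k$ form a closed convex cone. Suppose that $\Sigma[U,U]^{-1}$ lies outside it. Then some symmetric $Z$ has $w^{\mathsf T}Zw\ge0$ for all $k$-sparse $w$, and $\operatorname{tr}(\Sigma[U,U]^{-1}Z)<0$. Scale $Z$ so that $Z\preceq\Sigma[U,U]$, and choose $A$ with $A_UA_U^{\mathsf T}=\delta(\Sigma[U,U]-Z)$.

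For $S=\emptyset$ and $D=U$, the right side of (4) is at most $\delta|U|$. The left side is $\delta|U|-\delta\operatorname{tr}(\Sigma[U,U]^{-1}Z)+O(\delta^2)$. This contradicts (4) for small $\delta>0$. ∎

Let $\gamma(S)$ be the maximum of $\gamma(S,K)$ over $K\subset N\setminus S$ with $1\le|K|\le k$. If $s<k$, the MERSP can be solved by enumeration, so assume that $k\le s\le n$. Put $J:=\lfloor s/k\rfloor$ and $S_0:=\emptyset$. For $j<J$, obtain $S_{j+1}$ by adding to $S_j$ the set of at most $k$ stations that increases $f$ most. Define
$$\bar z:=\min_{0\le j<J}\{f(S_j)+\kappa s\,\gamma(S_j)\}.$$

**Corollary 4.3.** *If $\Sigma$ has type $(k,\kappa)$, then $z(s)\le\bar z$, and*
$$f(S_J)\ge\Big(1-\big(1-\tfrac1{\kappa s}\big)^J\Big)\bar z .$$
*If $\rho\le1$ and we take $(k,\kappa)=(2,1)$, the factor is at least $1/3$, and at least $1-e^{-1/2}$ for even $s$.*

**Proof.** For an optimal $O$, apply (4) with $D=O\setminus S_j$. Together with monotonicity, this gives $z(s)\le\bar z$. By (3),
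$$f(S_{j+1})-f(S_j)\ge\gamma(S_j)\ge\frac{\bar z-f(S_j)}{\kappa s}.$$
Iterating, as in [18], gives the stated factor. For the last statement, use Lemma 3.1. For odd $s\ge3$, note that $(1+\frac1{s-1})^{(s-1)/2}\ge\frac32$. ∎

Fixing stations out of the solution replaces $\Sigma$ by a principal submatrix, and fixing them in replaces it by a Schur complement. Both operations preserve the type. The bound and its guarantee therefore apply to the residual problem at every node of a branch-and-bound tree.

## 5. An exchange algorithm

Continuing the greedy algorithm only shrinks the guaranteed gap to $z(s)$ geometrically. To close the gap with $O(s)$ stations, we show that a large set that is still worse than $z(s)$ contains stations that are cheap to remove. The plan of alternating additions and removals follows work on least squares such as [21]. Here the estimates must be free of the condition number, and they must hold for the log-determinant.

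Throughout this section, $\Sigma$ has type $(k,\kappa)$, and $\omega:=k\kappa$. For Lemmas 5.1–5.4, fix $S,O\subset N$ with $|O|\le s<|S|$ and $f(S)\le f(O)$. Put
$$U:=S\cup O,\qquad a:=f(U)-f(S),$$
so that $f(U)-f(O)\le a$ as well. For $i\in S\setminus O$, define the two removal costs
$$x_i:=f(S)-f(S-i),\qquad y_i:=f(U)-f(U-i).$$
Sums over $i$ range over $S\setminus O$ unless stated otherwise.

Let $V:=\Sigma[U,U]^{1/2}$, with columns $v_j$, and let $G:=V^{-1}A_U$. For $X\subset U$, let $\Pi_X$ be the orthogonal projection onto the span of $\{v_j:j\in X\}$. By (1),
$$f(X)=\operatorname{ldet}M_X,\qquad\text{where } M_X:=I+G^{\mathsf T}\Pi_XG.$$

For $i\in X$, let $\psi_i^X$ be column $i$ of $V[U,X]\,\Sigma[X,X]^{-1}$, scaled to unit length. It lies in the range of $\Pi_X$ and is orthogonal to $v_j$ for $j\in X-i$. Thus $\Pi_X-\Pi_{X-i}=\psi_i^X(\psi_i^X)^{\mathsf T}$. The Gram matrix of these vectors is $\Sigma[X,X]^{-1}$, scaled to have unit diagonal. By Lemma 3.3,
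$$\sum_{i\in X}\psi_i^X(\psi_i^X)^{\mathsf T}\preceq\omega I.\tag{5}$$
For $\psi=\psi_i^X$, the determinant lemma and the Woodbury identity give
$$e^{f(X-i)-f(X)}=1-\psi^{\mathsf T}GM_X^{-1}G^{\mathsf T}\psi=\psi^{\mathsf T}(I+\Pi_XGG^{\mathsf T}\Pi_X)^{-1}\psi.\tag{6}$$

Finally, put $\tilde G:=GM_U^{-1/2}$ and $E_X:=\tilde G^{\mathsf T}(I-\Pi_X)\tilde G$. Then $\tilde G^{\mathsf T}\tilde G\preceq I$ and $I-E_X=M_U^{-1/2}M_XM_U^{-1/2}\succ0$. Hence
$$\operatorname{tr}E_X\le-\operatorname{ldet}(I-E_X)=f(U)-f(X)\le a\qquad\text{for }X=S,O.\tag{7}$$

**Lemma 5.1.** $\sum_iy_i\le\omega a$.

**Proof.** The matrix $B:=(I-\Pi_O)\tilde G\tilde G^{\mathsf T}(I-\Pi_O)$ has the same nonzero eigenvalues as $E_O$. For $i\notin O$ and $\psi=\psi_i^U$, we have $\Pi_O\psi=0$. By (6) and Jensen's inequality,
$$y_i=-\ln(1-\psi^{\mathsf T}B\psi)\le\psi^{\mathsf T}\big(-\ln(I-B)\big)\psi.$$
Sum over $i$, and use (5) and (7). ∎

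The costs $x_i$ are harder to control, because they can be much larger than the $y_i$. We first bound the truncated costs $\ell_i:=1-e^{-x_i}$.

**Lemma 5.2.** *Let $c_i:=\|\Pi_S\psi_i^U\|^2$. Then $\sum_i(1-c_i)\le\omega s$ and $\sum_ic_i\ell_i\le5\omega a$.*

**Proof.** The first inequality follows from (5), since $I-\Pi_S$ has rank at most $s$.

Let $u_1,\dots,u_t$ be orthonormal eigenvectors of $E_S$. Put $g_p:=\tilde Gu_p$, and define
$$\alpha_p:=\|(I-\Pi_S)g_p\|^2,\qquad\beta_p:=\|(I-\Pi_O)g_p\|^2,\qquad h_p:=\|(I-\Pi_O)\Pi_Sg_p\|^2.$$
The $\alpha_p$ are the eigenvalues of $E_S$, so (6) gives
$$\ell_i=\sum_p\frac{\langle g_p,\psi_i^S\rangle^2}{1-\alpha_p}.$$

The vector $\Pi_S\psi_i^U$ lies in the range of $\Pi_S$ and is orthogonal to $v_j$ for $j\in S-i$. It therefore equals $\pm\sqrt{c_i}\,\psi_i^S$. Since $\Pi_O\psi_i^U=0$,
$$c_i\langle g_p,\psi_i^S\rangle^2=\langle(I-\Pi_O)\Pi_Sg_p,\psi_i^U\rangle^2.$$
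By (5), it follows that $\sum_ic_i\ell_i\le\omega\sum_ph_p/(1-\alpha_p)$.

We bound $h_p$ in two ways. Since $\|g_p\|\le1$, we have $h_p\le\|\Pi_Sg_p\|^2\le1-\alpha_p$. Writing $\Pi_Sg_p=g_p-(I-\Pi_S)g_p$ gives $h_p\le2\beta_p+2\alpha_p$. Together,
$$\frac{h_p}{1-\alpha_p}=h_p+\alpha_p\frac{h_p}{1-\alpha_p}\le3\alpha_p+2\beta_p.$$
The sum over $p$ is at most $3\operatorname{tr}E_S+2\operatorname{tr}E_O$, which is at most $5a$ by (7). ∎

Next we pass from $\ell_i$ to $x_i$. The point is that $O$ can account for at most $s$ large eigenvalues.

**Lemma 5.3.** *There are $w_i\in[0,1]$ and $\tau_i\ge0$ such that $\sum_iw_i\le\omega s$, $\sum_i\tau_i\le\omega a$, and*
$$(1-w_i)x_i\le\ell_i+\tau_i.$$

**Proof.** Let $e^{\mu_1}\ge e^{\mu_2}\ge\cdots\ge1$ be the eigenvalues of $I+\Pi_SGG^{\mathsf T}\Pi_S$, with orthonormal eigenvectors $q_p$. Those greater than one are the eigenvalues of $M_S$ that are greater than one. Set $\lambda_p(M_U):=1$ for $p>t$.

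Since $M_O\preceq M_U$ and $M_O-I$ has rank at most $s$, we have $f(O)\le\sum_{p\le s}\ln\lambda_p(M_U)$. Since also $M_S\preceq M_U$,
$$\sum_{p>s}\mu_p\le\sum_{p>s}\ln\lambda_p(M_U)\le f(U)-f(O)\le a.$$
Put $r_{ip}:=\langle q_p,\psi_i^S\rangle^2$, and define
$$w_i:=\sum_{p\le s}r_{ip},\qquad\tau_i:=\sum_{p>s}\mu_pr_{ip}.$$
The bounds on their sums follow from (5).

For each $p$, since $\mu_p\ge0$,
$$x_i-\mu_p\le e^{x_i-\mu_p}-1\le e^{x_i-\mu_p}-e^{-\mu_p}=\ell_i\,e^{x_i-\mu_p}.$$
Multiply by $r_{ip}$ and sum over $p>s$. The left side becomes $(1-w_i)x_i-\tau_i$. The right side is at most $\ell_i$, because $\sum_pr_{ip}e^{-\mu_p}=e^{-x_i}$ by (6). ∎

**Lemma 5.4.** *If $|S|>(2\omega+1)s$, then some $i\in S\setminus O$ satisfies*
$$x_i+y_i\le\frac{7\omega a}{|S|-(2\omega+1)s}.$$

**Proof.** Use the weights $\pi_i:=c_i(1-w_i)\in[0,1]$. Since $\pi_i\ge1-(1-c_i)-w_i$, their sum is at least $|S|-s-2\omega s$. By the three preceding lemmas,
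$$\sum_i\pi_i(x_i+y_i)\le\sum_i(c_i\ell_i+\tau_i+y_i)\le7\omega a.\qquad∎$$

We can now prove the main result. Put
$$b:=\big\lceil(7\omega^2+2\omega+1)(s+2)\big\rceil.\tag{8}$$
A *$k$-exchange* replaces a set $S$ by a set $S'$ of the same size with $|S'\setminus S|\le k$.

**Theorem 5.5.** *Suppose that $\Sigma$ has type $(k,\kappa)$, that $|S|=b$, and that $f(S)<z(s)$. Then some $k$-exchange gives*
$$f(S')-f(S)\ge\frac{z(s)-f(S)}{\kappa s(\kappa s+1)}.$$

**Proof.** Let $O$ be optimal for $z(s)$. Starting from $S_0:=S$, apply Lemma 5.4 $k$ times, removing one station each time, to obtain $S_1,\dots,S_k$. This is allowed because, for $j<k$, we have $f(S_j)\le f(O)$ and
$$|S_j|-(2\omega+1)s\ge7\omega^2(s+2).$$

Put $a_j:=f(S_j\cup O)-f(S_j)$ and $\eta:=1/(\omega(s+2))$. The costs of the station removed from $S_j$ satisfy $x+y\le\eta a_j$. Hence $a_{j+1}=a_j+x-y\ge(1-\eta)a_j$. Since $k\eta\le1/(\kappa s+2)$,
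$$f(S)-f(S_k)\le\eta\sum_{j<k}a_j\le\big((1-\eta)^{-k}-1\big)a_k\le\frac{k\eta}{1-k\eta}\,a_k\le\frac{a_k}{\kappa s+1}.$$

By monotonicity, $a_k\ge z(s)-f(S)>0$. By Theorem 4.1 and (3), some $K\subset O\setminus S_k$ with $|K|\le k$ satisfies
$$f(S_k\cup K)-f(S_k)\ge\frac{a_k}{\kappa s}.$$
Extend $S_k\cup K$ to size $b$ with elements of $S$, and call the result $S'$. Subtracting the two estimates completes the proof. ∎

**Corollary 5.6.** *Fix $k$ and $\kappa$. For rational $C$ whose noise has type $(k,\kappa)$, one can find in polynomial time a set $S$ with $|S|\le b$ and $f(S)\ge z(s)$. If $\rho\le1$, we may take $b=33(s+2)$.*

**Proof.** If $b\ge n$, take $S=N$. Otherwise, start from any $b$ stations and repeatedly make the best $k$-exchange. We have
$$e^{f(S)}=\frac{\det C[S,S]\,\det C[T,T]}{\det C[S\cup T,S\cup T]}.$$
This is a ratio of positive integers at most $2^L$, where $L$ is polynomial in the input length. Thus values of $f$ can be compared exactly, $z(s)\le L$, and distinct values of $f$ differ by at least $\ln(1+2^{-2L})$.

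By Theorem 5.5, a positive gap $z(s)-f(S)$ shrinks at each step by a factor of at most $1-1/(\kappa s(\kappa s+1))$. It cannot remain positive for more than $O(\kappa^2s^2L)$ steps. For $\rho\le1$, take $\omega=2$, by Lemma 3.1. ∎

To attain a prescribed feasible value of $f$, run the algorithm for $s=1,2,\dots$ until that value is reached. If $\rho\le1$ and the least possible number of stations is $s^*$, the result has at most $33(s^*+2)$ stations.

Now suppose that the noise is a matrix with $\rho\le1$ plus a positive-semidefinite matrix of rank $r$. By Lemma 3.2, exchanges of $2r+2$ stations then reach $z(s)$ with $O((r+1)^2s)$ stations. This takes polynomial time for fixed $r$, and the decomposition need not be known.

## 6. Sample covariance matrices

In practice, $C$ is often replaced by an estimate, which need not satisfy $\rho\le1$ and may even be singular. However, the proofs of Corollary 4.3 and Theorem 5.5 use positive definiteness and (2) only for sets of at most $b+s$ stations.

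Let $\hat C$ be the empirical second-moment matrix of $m$ independent samples from the centered Gaussian distribution with covariance $C$. Define $b$ by (8) with $\omega=2k\kappa$, and put $u:=\min\{n,b+s\}$.

**Theorem 6.1.** *Suppose that $\Sigma$ has type $(k,\kappa)$, that $0<\delta<1$, and that*
$$m-t\ge216\,u\ln(en/u)+144\ln(2/\delta).$$
*With probability at least $1-\delta$, the inequalities of Corollary 4.3 and Theorem 5.5 hold for the MERSP defined by $\hat C$, with $2\kappa$ in place of $\kappa$.*

**Proof.** The matrix $m\hat C_T[N,N]$ is distributed as $Z^{\mathsf T}Z$, where $Z$ has $m':=m-t$ independent centered Gaussian rows with covariance $\Sigma$. The singular values of an $m'\times u$ standard Gaussian matrix lie within $\sqrt u+\theta$ of $\sqrt{m'}$ with probability at least $1-2e^{-\theta^2/2}$ [9, Theorem II.13].

Take $\theta^2:=2u\ln(en/u)+2\ln(2/\delta)$, so that $\sqrt u+\theta\le\sqrt{m'}/6$. By a union bound, with probability at least $1-\delta$,
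$$\tfrac{25}{36}m'\,\Sigma[U,U]\preceq(Z^{\mathsf T}Z)[U,U]\preceq\tfrac{49}{36}m'\,\Sigma[U,U]\qquad\text{for all }|U|\le u.\tag{9}$$
Since $49/25<2$, the empirical noise satisfies (2) on these sets with $2\kappa$ in place of $\kappa$. ∎

We end with a consequence for sparse regression. Polynomial-time methods for ill-conditioned Gaussian designs are known when the dependency graph has small treewidth [13], or when there are few outlying eigenvalues [14]. In [12], the covariates and the response are required to be jointly walk-summable. Below, only the covariates are restricted, and their covariance need not be known.

**Corollary 6.2.** *Let $X$ have $m$ independent centered Gaussian rows with covariance $\Gamma\succ0$ of order $n$, where $\rho(\Gamma)\le1$. Let $y=X\beta+\sigma\xi$, where $\beta$ is $s$-sparse, $\sigma>0$, and $\xi$ is standard Gaussian and independent of $X$. For $\delta,\varepsilon\in(0,1)$, put $\Lambda:=s\ln(en/s)+\ln(2/\delta)$.*

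*There is an absolute constant $c$ such that, if $m\ge c\Lambda$, the following holds with probability at least $1-\delta$. After $O(s^2\ln(2/\varepsilon))$ best 2-exchanges, least squares on the selected variables gives an $O(s)$-sparse $\hat\beta$ with*
$$(\hat\beta-\beta)^{\mathsf T}\Gamma(\hat\beta-\beta)\le\frac{c\,(\sigma^2\Lambda+\varepsilon\|y\|^2)}{m}.$$

**Proof.** Take $k=2$ and $\kappa=1$ in the definitions of $b$ and $u$. Let $P_U$ be the projection onto the span of the columns of $X$ indexed by $U$. By the preceding proof and Gaussian concentration, with probability at least $1-\delta$, inequality (9) holds with $(X,\Gamma,m)$ in place of $(Z,\Sigma,m')$, and $\|P_U\xi\|^2=O(\Lambda)$ for all $|U|\le u$.

Run the exchange algorithm with noise $X^{\mathsf T}X$ and signal $X^{\mathsf T}y/\|y\|$, taking $S=N$ if $b\ge n$. Then $f(S)=\ln(1+\|P_Sy\|^2/\|y\|^2)\le\ln2$. By Theorem 5.5, the stated number of steps gives $f(S)\ge z(s)-\varepsilon/2$. Hence
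$$\|y-X\hat\beta\|^2\le\|y-X\beta\|^2+\varepsilon\|y\|^2.$$

Put $v:=X(\hat\beta-\beta)$, and let $U$ be the union of the supports of $\hat\beta$ and $\beta$. The last inequality gives $\|v\|^2\le2\sigma\|P_U\xi\|\,\|v\|+\varepsilon\|y\|^2$, and so
$$\|v\|^2\le4\sigma^2\|P_U\xi\|^2+2\varepsilon\|y\|^2.$$
The result follows from the lower bound in (9). ∎
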